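# Can a Feedforward Computational Graph Stay Sharp at Every Length?

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention with bounded logits disperses as its input grows. Vitvitskyi et al. (2025) proposed to counter this through the choice of *feedforward* computational graph, and introduced *minimax fidelity* to compare the candidates. In this paper, we prove that the graph alone can remove dispersion from this measure, as soon as attention may depart from uniform by any fixed amount. For every logit spread $\beta>0$, there is one infinite feedforward graph of in-degree three on which every node can retrieve every earlier node with *constant* fidelity, using $O(\log n)$ layers at length $n$. We also find the optimal depth for every in-degree budget. It is $(\ln n)/C$, where $C$ is an explicit Shannon capacity: any larger multiple of $\ln n$ allows constant fidelity, and any smaller multiple forces polynomial decay on every graph. Graphs that change across layers obey the same law, with a second explicit capacity. Finally, a single graph attains fidelity $1-O(e^{-\beta})$ at all lengths, so that one weight-tied attention rule with bounded logits solves maximum retrieval on arbitrarily long inputs.

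## 1. Introduction

A sequence model often has to deliver one input, nearly undiluted, to a distant position. Attention does this by averaging, and the quality of the result depends on how unequal its coefficients can be. In a fixed model the logits are typically bounded, while the input length is not.

Neither obvious choice of computational graph copes with this. A node attending to $n$ predecessors gives each of them weight $O(1/n)$. A tree keeps neighbourhoods small, but loses a constant fraction of the signal at each of its $\log n$ levels. Both lose a power of $n$.

We therefore ask: *is there a feedforward graph on which attention of fixed strength stays sharp at every length, and how many layers does it need?*

We answer both parts. We measure sharpness by **attentive fidelity** (Section 4), the largest coefficient that bounded-logit attention can give to a source in a receiver's output. The number of layers is governed by a **capacity** (Section 5), the information about the source's address that one layer can convey. Our **coding graphs** (Section 6) contain the decoders of error-correcting codes, and they achieve this capacity.

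| Graph | Layers | Worst-case fidelity at fixed logit spread |
|---|---|---|
| Fully connected | any | $O(1/n)$ |
| FunSearch (FS), expander degree $\Theta(\log n)$ | any | $O(1/\log n)$ |
| Binary tree | any | $n^{-\Omega(1)}$ |
| Bounded sliding window | $o(n)$ | $0$ |
| Any graph within the in-degree budget | $(1-\varepsilon)(\ln n)/C$ | $n^{-\Omega(1)}$ |
| **Coding graph** | $(1+\varepsilon)(\ln n)/C$ | $\boldsymbol{\Omega(1)}$ |

## 2. Motivation

Veličković et al. (2025) prove that global softmax heads with bounded logits must disperse. Barbero et al. (2024) relate over-squashing in causal Transformers to products of attention matrices, also known as attention rollout (Abnar & Zuidema, 2020). A standard remedy multiplies the logits by $\log n$ (Chiang & Cholak, 2022), which gives up the bound on the logits.

Vitvitskyi et al. (2025) proposed changing the graph. They measure fidelity under uniform attention, and exhibit FS graphs with polylogarithmic mixing time and numerically better fidelity than the fully connected graph. They leave layer-dependent graphs for future work.

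Under uniform attention, however, no shallow graph can stop the decay. The coefficients in the sink sum to one at each layer, so within $T$ layers some source never exceeds $(T+1)/n$. To decide whether graph design can cure dispersion, we must let attention express a preference.

Doing so leads to controlled random walks, introduced by Azar et al. (1996). Haslegrave et al. (2022) show that a controller who chooses each step with probability $\varepsilon$ can raise the probability of any trajectory event from $p$ to $p^{1-\varepsilon}$. Starting from $p\approx1/n$, this still decays polynomially. Bukh & Dubroff (2026) use such steering to cover bounded-degree undirected graphs in almost linear time. Feige et al. (1994) perform noisy binary search in logarithmic time by backtracking. Both of these settings let the walk undo a wrong step, whereas a feedforward walk that overshoots its target is lost.

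**What should a good graph deliver?** We ask for bounded in-degree, logarithmic depth, and fidelity bounded away from zero for *every* source and receiver. The last requirement is the hard one. Any node that we add to correct errors is also a token, which must itself send and receive sharply. We know of no earlier construction meeting all three requirements.

## 3. Theoretical Foundations

A **feedforward graph** has nodes $0,\dots,n-1$, and its edges $(u,v)$ satisfy $u\le v$. Its sink is $\tau=n-1$. We write $\mathcal N(v)$ for the set of in-neighbours of $v$. A graph on $\mathbb N$ gives a graph of every length by taking prefixes.

**Self-Edges.** Following Vitvitskyi et al., we require $v\in\mathcal N(v)$. The self-edge counts towards the in-degree budget $d$.

**Static and Dynamic Graphs.** A *static* graph is used in every layer. A *dynamic* graph is a sequence of feedforward graphs, with neighbourhoods $\mathcal N_t(v)$ in layer $t$. Neither may depend on the input.

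**Logit Spread.** Fix $\beta>0$ and put $K=e^\beta$. An attention matrix $\mathbf A$ is *admissible* if each row $v$ is supported on $\mathcal N(v)$ and is proportional there to weights in $[1,K]$. These are exactly the softmax rows whose logits differ by at most $\beta$.

## 4. Attentive Fidelity: Sharpness Under Bounded Logits

### 4.1. Basic Notions

The **attentive fidelity** of source $i$ at receiver $j$ after $t$ layers is
$$F_t(i,j)=\max_{\mathbf A_1,\dots,\mathbf A_t\text{ admissible}}(\mathbf A_t\cdots\mathbf A_1)_{ji}.$$
With $T$ layers available, we set
$$\phi_T(i,j)=\max_{t\le T}F_t(i,j),\qquad \Phi_T(n)=\min_{0\le i\le j<n}\phi_T(i,j).$$
At $\beta=0$ and $T=\infty$, the quantity $\min_i\phi_T(i,\tau)$ is the minimax fidelity of Vitvitskyi et al. Minimising over $j$ as well expresses their *self-similarity* requirement, that any node may serve as the sink. Our constructions work for all receivers, and our depth lower bound holds even for the sink alone.

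For a finite list of values $x$, define
$$\mathsf E_\beta(x)=\max_{w_u\in[1,K]}\frac{\sum_u w_ux_u}{\sum_u w_u}.$$
This is the expectile of level $K/(K+1)$ (Newey & Powell, 1987). It is monotone and positively homogeneous. It is attained by giving logit $\beta$ to the values above $\mathsf E_\beta(x)$ and logit $0$ to the rest.

A **steered walk** of length $t$ starts at $j$ and moves to an in-neighbour at each step, using layers $t,t-1,\dots,1$. Before each step, a controller who knows the history chooses weights in $[1,K]$ for the available moves. The move is drawn in proportion to these weights.

**Lemma 4.1.** *We have $F_0(i,v)=\mathbf 1[v=i]$ and*
$$F_t(i,v)=\mathsf E_\beta\big(F_{t-1}(i,u):u\in\mathcal N_t(v)\big).\tag{1}$$
*Moreover, $F_t(i,j)$ is the largest probability with which a steered walk of length $t$ from $j$ can end at $i$.*

*Proof.* By monotonicity and induction, the solution of (1) dominates $\mathbf A_t\cdots\mathbf A_1\mathbf e_i$ in every coordinate. Choosing maximising weights in each row gives equality. Conditioning on the first step shows that the optimal walk probability satisfies the same recursion. ∎

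Optimal attention is therefore one local rule, shared by all nodes and layers, which needs no positional information.

We will use two consequences. In a static graph, walks can be concatenated:
$$F_{t+t'}(i,j)\ge F_t(i,v)\,F_{t'}(v,j).\tag{2}$$
Also, deleting nodes below $i$ cannot decrease $F_t(i,j)$, since it only removes zeros from the lists in (1). We may thus build graphs on $\mathbb Z$ and then restrict them to $\mathbb N$.

### 4.2. Why Familiar Graphs Disperse

**Proposition 4.2.** *Consider a static graph.*

*(a) If every node $v\ge i$ has in-degree at least $\delta$, then $\phi_\infty(i,j)\le K/(K+\delta-1)$ for all $j>i$.*

*(b) Suppose the in-degree is at most $d$, and let $1\le r\le j<n$. Suppose that among any $b$ consecutive nodes of $[j-r,j]$, one has an in-neighbour below $j-r$. Then $\Phi_\infty(n)=O(r^{-\gamma})$, where $\gamma>0$ and the implied constant depend only on $d,\beta,b$.*

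*Proof.* (a) The bound holds at every node after one layer, and averaging cannot increase the largest value.

(b) We may assume that all edges $(v-1,v)$ are present, since otherwise $\Phi_\infty(n)=0$. Let $m=\lfloor\log_d r\rfloor$. At most $d^m\le r$ nodes can be reached from $j$ within $m$ steps, so some $i\in[j-r,j]$ cannot. A walk that reaches this $i$ must stay in the interval for $m$ steps. From any position and under any strategy, the walk leaves within $b$ steps with probability at least $(dK)^{-b}$. Hence
$$\phi_\infty(i,j)\le\big(1-(dK)^{-b}\big)^{\lfloor m/b\rfloor}.\qquad∎$$

Part (a) covers the fully connected and FS graphs. Part (b) covers a bounded window supplemented by a global token, or by a fixed number of long dilations. In a binary tree, each branching is taken correctly with probability at most $K/(K+1)$, which again gives polynomial decay.

Part (b) also suggests a design principle: a graph that serves every position well must distribute its long edges *unevenly*.

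## 5. Capacity: The Price of Addressing a Node

To retrieve a source, the controller must communicate its address to the walk, and that address contains $\ln n$ nats. Each step acts as one use of a noisy channel.

### 5.1. Static and Dynamic Capacities

For $w\in[1,K]^k$ with sum $W$, let
$$D(w)=\sum_{a}\frac{w_a}{W}\ln\frac{kw_a}{W}$$
be the relative entropy of $w/W$ with respect to the uniform distribution. Define
$$C_{\rm dyn}(d,\beta)=\max_{1\le k\le d}\ \max_{w\in[1,K]^k}D(w),\qquad C_{\rm stat}(d,\beta)=\max_{1\le k\le d-1}\ \max_{w\in[1,K]^k}\frac{W}{W+1}D(w).$$
In a static graph, a self-step consumes a layer and leaves no record in the walk's position. Only the other $d-1$ edges carry information, so $C_{\rm stat}$ is a capacity per unit cost (cf. Verdú, 1990).

### 5.2. No Graph Beats Capacity

**Theorem 5.1.** *Take a static graph of in-degree at most $d$, with $d\ge3$, or a dynamic one, with $d\ge2$. Let $C$ be the corresponding capacity. If $0<\varepsilon<1$ and $1\le T\le(1-\varepsilon)(\ln n)/C$, then*
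$$\frac1n\sum_i\phi_T(i,\tau)\le(T+1)\,n^{-\varepsilon/2}+n^{-\varepsilon^2C/(2\beta^2)}.$$

*Proof.* We use the change of measure behind the strong converse for channel coding (Wolfowitz, 1957). Fix $i$ and $t\le T$, and let $\mathbb P$ be the law of an optimal steered walk $(X_s)$ from $\tau$.

In the static case, let $\mathbb Q$ keep the probability of each self-step and divide the remaining probability equally among the other in-neighbours. Under $\mathbb Q$, the distinct nodes visited follow the uniform walk without self-edges, whatever the strategy. Let $q_i$ be the probability that this uniform walk visits $i$ within $T$ moves. Then
$$\mathbb Q(X_t=i)\le q_i,\qquad\sum_iq_i\le T+1.\tag{3}$$

Write $\ln(d\mathbb P/d\mathbb Q)=\sum_{s\le t}\xi_s$. Suppose step $s$ has self-weight $w_{\rm self}\ge1$ and $k$ other weights $w$. Then $\xi_s=0$ for the self-step, and $\xi_s=\ln(kw_a/W)$ for move $a$. Given the past, $\xi_s$ lies in an interval of length $\beta$. Its conditional mean is zero if $k=0$, and otherwise equals
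$$\frac{W}{W+w_{\rm self}}D(w)\le C.$$

In the dynamic case, let $\mathbb Q$ use uniform weights, and let $q_i$ be the sum over $t\le T$ of the probability that the uniform walk of length $t$ ends at $i$. Then (3) holds. The increments again have range at most $\beta$ and conditional mean at most $C$.

In both cases, the Azuma–Hoeffding inequality gives, for every $x>0$,
$$\mathbb P(X_t=i)\le e^{CT+x}\,\mathbb Q(X_t=i)+\mathbb P\Big(\sum_s\xi_s>CT+x\Big)\le e^{CT+x}q_i+e^{-2x^2/(T\beta^2)}.$$
Take $x=(\varepsilon/2)\ln n$, maximise over $t$, and average over $i$. ∎

## 6. The Coding Graph Generator

We now match Theorem 5.1. The controller spells out a codeword, the walk's position records a noisy copy of it, and the graph's wiring decodes that copy. A decoder for the entire address would not fit in the graph, so we send the address in digits of decreasing size.

### 6.1. Codes and Addresses

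We use the channel coding theorem with an input cost (Shannon, 1948; Gallager, 1968, Section 7.3).

**Lemma 6.1.** *Consider a memoryless channel with finite alphabets, uniform input $X$, output $Y$, and a cost $f$ on input letters. Let $0<R<I(X;Y)$ and $f^*>\mathbb Ef(X)$. There is $\gamma>0$ such that, for all large $N$, some code of length $N$ has at least $e^{RN}$ codewords, each of total cost at most $f^*N$ and each decoded incorrectly with probability at most $e^{-\gamma N}$.*

Given a rate $R$, define
$$P_\ell=2^{\ell^3},\qquad M_\ell=3P_{\ell+1}/P_\ell,\qquad N_\ell=\lceil(\ln M_\ell)/R\rceil=\Theta(\ell^2).$$
At each level $\ell\ge\ell_0$, where $\ell_0$ is a large constant, we use a code of length $N_\ell$ for the messages $1,\dots,M_\ell$. Write $\lfloor x\rfloor_\ell$ for $x$ rounded down to a multiple of $P_\ell$.

Given integers with $b-a\ge3P_{\ell_0}$, choose $L$ with $3P_L\le b-a<3P_{L+1}$. The **itinerary** from $b$ to $a$ starts at $x_L=\lfloor b\rfloor_L$. For $\ell=L,\dots,\ell_0$, let $x_{\ell-1}$ be the multiple of $P_\ell$ in $[a+P_\ell,a+2P_\ell)$.

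For $\ell\ge\ell_0$, the point $x_\ell$ is a multiple of $P_\ell$ with $2P_\ell\le x_\ell-a<3P_{\ell+1}$. Hence
$$x_{\ell-1}=x_\ell-m_\ell P_\ell\quad\text{for some message }1\le m_\ell\le M_\ell.\tag{4}$$
If $b-a\le n$, then $L=O((\ln n)^{1/3})$, and telescoping gives
$$\sum_{\ell=\ell_0}^LRN_\ell\le\ln P_{L+1}+O(L)\le\ln n+O\big((\ln n)^{2/3}\big).\tag{5}$$

### 6.2. Analysing the Dynamic Coding Graph

**Theorem 6.2.** *For every $d\ge2$, $\beta>0$ and $\varepsilon>0$, there are $c>0$ and a dynamic graph on $\mathbb N$, of in-degree at most $d$, such that for all large $n$,*
$$\Phi_T(n)\ge c\qquad\text{at }T=(1+\varepsilon)\frac{\ln n}{C_{\rm dyn}(d,\beta)}.$$

*Proof.* Let $(k,w)$ attain $C_{\rm dyn}$. Then $k\ge2$, and we index $w$ by $\mathbb Z_k$. The channel sending $z\in\mathbb Z_k$ to $a$ with probability $w_{a+z}/W$ has mutual information $D(w)$. Apply Lemma 6.1 with $R=C_{\rm dyn}/(1+\varepsilon/2)$. Take $\ell_0$ large enough that $k^{N_\ell}\le P_\ell$ for all $\ell\ge\ell_0$.

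The first $3P_{\ell_0}$ layers are line graphs, with $\mathcal N(v)=\{v,v-1\}$. They are followed by stages $\ell_0,\ell_0+1,\dots$. We list the layers of stage $\ell$ in the order in which the walk meets them.

1. *Gather.* One layer has $\mathcal N(v)=\{v,\lfloor v\rfloor_\ell\}$.
2. *Write.* For each $s=0,\dots,N_\ell-1$, one layer has $\mathcal N(v)=\{v-ak^s:0\le a<k\}$. These are dilations, as in van den Oord et al. (2016).
3. *Read.* There are $\ell$ identical layers. For each multiple $x$ of $P_\ell$ and each $0<y<k^{N_\ell}$, node $x-y$ has the in-neighbour $x-mP_\ell$, where $m$ is decoded from the base-$k$ digits of $y$. All other edges are self-edges.

Suppose the walk enters the write layers at a multiple $x$ of $P_\ell$. To send $m$, the controller shifts the weights $w$ by the successive letters of its codeword. The walk arrives at $x-y$, where the digits of $y$ are the channel outputs. We use uniform weights in the read layers, in which multiples of $P_\ell$ are absorbing. The stage ends at $x-mP_\ell$ except with probability
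$$e^{-\gamma N_\ell}+\Big(\frac K{K+1}\Big)^{N_\ell}+2^{-\ell}.$$
The three terms bound a decoding error, the event $y=0$, and a failure to move in the read layers. For large $\ell_0$, their sum over $\ell\ge\ell_0$ is at most $1/2$.

If $j-i<3P_{\ell_0}$, the line layers alone give fidelity at least $2^{-3P_{\ell_0}}$. Otherwise, take the itinerary from $j$ to $i$ and read the output after stage $L$. The first gather layer takes the walk to $x_L$ with probability at least $1/2$. Sending the messages (4) then takes it to $x_{\ell_0-1}$ with probability at least $1/2$, because later gather layers fix the points of the itinerary. The line layers finish at $i$ with probability at least $2^{-3P_{\ell_0}}$.

The number of layers is $O(L^2)+\sum_\ell N_\ell$, which is at most $T$ for large $n$ by (5). ∎

### 6.3. Analysing the Static Coding Graph

A static graph cannot pause the walk, and it cannot switch edges off. This creates three difficulties, each of which we handle with a gadget.

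- **Timing.** Self-edges make the arrival time random, while fidelity is read at a single layer. We insert *lanes*, pieces of the line graph on which the controller speeds up or slows down to keep to a schedule.
- **Access.** A long edge must be taken almost surely by the walks that need it, yet avoided by walks whose target lies just beyond its starting node. We protect such edges with recursive *switches*, in the spirit of Moore & Shannon (1956). They can be crossed between any two of their own nodes.
- **Speed.** Using a full switch for every code letter would cost too many layers. A *port* sends a letter at full speed, and falls back on successively stronger switches only after a failed attempt.

Decoders built from these gadgets are interleaved along the sequence and linked across levels, as in a skip list (Pugh, 1990). This gives our main theorem.

**Theorem 6.3.** *For every $d\ge3$, $\beta>0$ and $\varepsilon>0$, there are $c>0$ and a static feedforward graph on $\mathbb N$, of in-degree at most $d$, such that for all large $n$,*
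$$\Phi_T(n)\ge c\qquad\text{at }T=(1+\varepsilon)\frac{\ln n}{C_{\rm stat}(d,\beta)}.$$

The construction and its proof are in Appendix A.

## 7. Results

Theorems 5.1, 6.2 and 6.3 identify $(\ln n)/C$ as the sharp threshold for non-vanishing fidelity. The threshold is the same for one sink as for all receivers. It is also the same for graphs designed at one length as for a single graph serving all lengths.

A larger, but still constant, logit spread brings the fidelity close to one.

**Theorem 7.1.** *For every $\varepsilon>0$, there are constants $A,n_0$ and a static graph on $\mathbb N$, of in-degree at most three, such that for every $\beta>0$ and $n\ge n_0$,*
$$\Phi_T(n)\ge1-Ae^{-\beta}\qquad\text{at }T=(1+\varepsilon)\log_2n.$$

*Proof.* We have $C_{\rm stat}(3,\beta_0)\to\ln2$ as $\beta_0\to\infty$. Theorem 6.3 therefore gives a graph with fidelity at least $c$ at this depth, for some fixed $\beta_0$. We now use a power inequality like that of Haslegrave et al. (2022). Put $K_0=e^{\beta_0}$ and $\alpha=9K_0/K$, and suppose $\alpha\le1$. We claim that every list $x$ of at most three nonnegative values satisfies
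$$\mathsf E_{\beta_0}(x)^\alpha\le\mathsf E_\beta(x^\alpha).$$

By homogeneity we may assume $\max x=1$. Let $\mu=\min x$. Every coefficient at spread $\beta_0$ is at least $1/(3K_0)$, so
$$\mathsf E_{\beta_0}(x)^\alpha\le\Big(1-\frac{1-\mu}{3K_0}\Big)^\alpha\le1-\frac{3(1-\mu)}K\le\mathsf E_\beta(x)\le\mathsf E_\beta(x^\alpha).$$
For the third inequality, give weight $K$ to a largest value and weight $1$ to the others.

By (1) and induction, the fidelity at spread $\beta$ is at least $c^\alpha\ge1-\alpha\ln(1/c)$. Take $A=9K_0\max\{1,\ln(1/c)\}$, which also makes the statement trivial when $\alpha>1$. ∎

All three parameters are essentially optimal for static graphs. With in-degree two, positive $\Phi$ forces the line graph, which needs $n-1$ layers. With in-degree three, fewer than $2^{T+1}$ nodes can reach the sink in $T$ layers. Finally, Proposition 4.2(a) gives $1-\Phi_T(n)\ge1/(1+e^\beta)$ for $n\ge3$.

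We next turn to the maximum retrieval task of Veličković et al. (2025). Each node carries a score $x_i\in[0,1]$ and a one-hot label. Every layer updates the scores by $\mathsf E_\beta$ and averages the labels with the same coefficients. Node $j$ reads its label at the layer where its score is highest.

**Corollary 7.2.** *Use the graph of Theorem 7.1, with $(1+\varepsilon)\log_2n+O(1)$ layers. Suppose the largest of $x_0,\dots,x_j$ exceeds the others by at least $g>0$. If $\beta>\ln(2A/g)$, then the largest coordinate of the label read by $j$ is the correct one. This holds for every $n$ and every $j<n$.*

*Proof.* Let $i$ be the maximiser. By monotonicity and homogeneity, the score at $j$ after $t$ layers is at least $x_iF_t(i,j)$. At the layer that is read, it is therefore at least $x_i-Ae^{-\beta}$. If $\pi$ is the coefficient of $i$ at that layer, the score is also at most $x_i-g(1-\pi)$. Hence $\pi\ge1-Ae^{-\beta}/g>1/2$. ∎

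**On In-Degrees and Dynamic Graphs.** Let $\operatorname{Var}_s$ denote variance under the distribution proportional to $w^s$. Then
$$D(w)=\int_0^1s\operatorname{Var}_s(\ln w)\,ds\le\beta^2/8,$$
so no in-degree budget has capacity above $\beta^2/8$. On the other hand, $C_{\rm stat}(3,\beta)\sim\beta^2/12$ as $\beta\to0$. For weak attention, unlimited in-degree and layer-dependent graphs together therefore save only a factor of about $3/2$ in depth over a static graph of in-degree three. For any fixed budget $d\ge3$, the asymptotic saving from dynamic graphs is exactly $C_{\rm dyn}/C_{\rm stat}$.

## 8. Conclusions

With any fixed amount of attention, fidelity need not decay with length. Graphs that correct the errors of soft attention keep it constant, and the depth they need is set by a channel capacity.

These results are asymptotic, and the constants $c$ and $A$ in our proofs are far from practical. Like the original fidelity, our measure tracks attention coefficients and leaves out residual streams, value matrices and MLPs. The optimal logits come from a local threshold rule. We do not claim that dot-product heads implement this rule, or that training finds it. Small coding graphs with learnable steering are a natural next goal.

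## A. Proof of Theorem 6.3

Write $C=C_{\rm stat}(d,\beta)$. Every node $v$ will have in-neighbours $v$ and $v-1$, and its other incoming edges are *skip edges*. We describe everything in the direction of the walk. Thus the node *after* $v$ is $v-1$, and a skip edge *leads* from $v$ to an in-neighbour. A **lane** is a string of consecutive nodes from which no skip edge leads.

Except when correcting its timing in Lemma A.1, the controller gives self-edges weight $1$. Each step then leaves the current node with probability at least $1/2$. The time $H$ spent in a set of $m$ nodes is dominated by a sum of $m$ independent geometric variables of parameter $1/2$. The inequalities of Hoeffding and Minkowski give
$$\mathbb P(H>4m)\le e^{-m/2},\qquad\|H\|_2\le3m.\tag{6}$$

### A.1. Lanes

A *leg* consists of a *hop* followed by a lane of $l\ge1$ nodes, and it ends at the node after that lane. A hop is a strategy that starts at a prescribed node, ignores the earlier history, and has a nominal duration $\mu\ge0$. It *succeeds* if it brings the walk to the first node of the lane in a time within $\theta l$ of $\mu$. Here $\theta$ is the constant of the next lemma. Empty hops are allowed.

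**Lemma A.1.** *There are $\theta,c_0,t_0>0$, depending only on $\beta$, with the following property. Suppose consecutive legs lead from $u$ to $v$. Let leg $s$ have parameters $\mu_s,l_s$, and let its hop fail with probability at most $\eta_s<1$. Then*
$$F_t(v,u)\ge c_0\prod_s(1-\eta_s)\qquad\text{for some }t\le t_0+\sum_s(\mu_s+2l_s).$$

*Proof.* We use an exponential drift argument (cf. Hajek, 1982). The schedule allows time $\mu_s$ for hop $s$ and time $2$ for each lane node. Let $G$ be the elapsed time minus the scheduled time.

On arriving at a lane node with $G\ge0$, the controller sets the probability of advancing to $K/(K+1)$. If $G<0$, it uses $1/(K+1)$. The holding time $H$ is geometric, with mean $1+1/K<2$ in the first case and $1+K>2$ in the second. For a small $\lambda>0$, there is therefore $\rho<1$ with $\mathbb Ee^{\lambda(H-2)}\le\rho$ in the first case and $\mathbb Ee^{-\lambda(H-2)}\le\rho$ in the second. Also, $\mathbb Ee^{\lambda|H-2|}\le A_0<\infty$ in both cases. Since $e^{|x|}\le e^x+e^{-x}$, the new lag $G'=G+H-2$ satisfies
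$$\mathbb E\big[e^{\lambda|G'|}\mid G\big]\le\rho e^{\lambda|G|}+A_0.$$

Choose $\theta$ so that $\rho_1=\rho e^{\lambda\theta}<1$, and set $A_1=A_0/(1-\rho_1)\ge1$. The hops can be generated independently of each other and of the randomness used on the lanes. Condition on all of them succeeding. If $\mathbb Ee^{\lambda|G|}\le A_1$ before a leg with lane length $l$, then afterwards
$$\mathbb Ee^{\lambda|G|}\le\rho_1^{\,l}A_1+A_0\sum_{r<l}\rho_1^{\,r}=A_1.$$
The bound holds initially, and hence on arrival at $v$. By Markov's inequality, $|G|\le t_0:=\lambda^{-1}\ln(2A_1)$ with conditional probability at least $1/2$. This window contains at most $2t_0+1$ integer times, so $c_0=1/(4t_0+2)$ suffices. ∎

### A.2. Switches

Put $\Lambda=\lceil4/\theta\rceil$. A switch is a string of nodes, some of whose skip edges are designated *exits*. The destinations of the exits are specified when the switch is used.

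The switch $S_0$ is one node with one exit. For $h\ge1$, the switch $S_h$ consists of a *core*, made of four consecutive copies of $S_{h-1}$, followed by a lane. The core has $n_h=4|S_{h-1}|$ nodes, and the lane has $\Lambda n_h$ nodes. We wire the copies as follows.

- The exits of the first copy lead to the first node of the third copy.
- The exits of the third copy lead to the first node of the lane.
- The exits of the second and fourth copies are the exits of $S_h$.

Thus $|S_h|=(4+4\Lambda)^h$, and all in-degrees are at most three. To *pass* a switch is to go through it without using one of its exits.

**Lemma A.2.** *Let $h\ge1$. Starting at the first node of $S_h$, the controller can choose either to use an exit, or to reach the final lane without using one. It achieves its choice within $4n_h$ steps, except with probability at most $\eta_h=A_2e^{-\gamma_22^h}$. The constants $A_2,\gamma_2>0$ depend only on $\beta$.*

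*Proof.* First ignore time. Let $a_h$ and $b_h$ be the failure probabilities for passing and for exiting, under the following strategies. At $S_0$, give weight $K$ to the desired move, so that $a_0=b_0=1/(K+1)$.

To pass $S_{h+1}$, try to exit the first and third copies and to pass the other two. To exit it, try the opposite in each copy. Then
$$a_{h+1}=1-(1-a_hb_h)^2,\qquad b_{h+1}=(a_h+b_h-a_hb_h)^2.$$
The sum $s_h=a_h+b_h$ starts below $1$, and while $s_h\le1$ it satisfies
$$s_{h+1}=s_h^2+2a_hb_h(1-s_h)\le\tfrac12s_h^2(3-s_h).$$
The function $s(3-s)/2$ is increasing and less than $1$ on $[0,1)$, so $s_h$ decreases to zero. Since $\frac32s_{h+1}\le(\frac32s_h)^2$, the decay is doubly exponential. By (6), the time limit adds at most $e^{-n_h/2}\le e^{-4^h/2}$ to the failure probability. ∎

Since $4n_h\le\theta\Lambda n_h$, passing $S_h$ is a leg of nominal duration zero and failure probability at most $\eta_h$.

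For $r\ge1$, let $Z_r$ be the smallest switch $S_h$ with $h\ge1$ and $\eta_h\le4^{-r}$. Then $|Z_r|=O(r^\kappa)$, where $\kappa$ and the implied constant depend only on $\beta$.

### A.3. Ports

Let $(k,w)$ attain $C$, so that $2\le k\le d-1$. Index $w$ by $\mathbb Z_k$ and put $p_a=w_a/W$.

A *run* is a string of $B$ nodes, each with $k-1$ exits, where $B$ is a constant chosen below. Exit $a\in\{1,\dots,k-1\}$ of the $s$-th node has *label* $(s,a)$. Let $\mathcal Y$ be the set of labels.

A **port** of order $g$ is a run followed by units $U_1,\dots,U_g$. The unit $U_r$ consists of a switch $Z_r$, then a run, then a lane of $\Lambda|Z_r|$ nodes. The exits of this switch lead to the first node of that lane, bypassing the run. The exits of the port are those of its runs. Exits with equal labels will have the same destination, and exits with different labels will have different destinations.

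To *send* a letter $z\in\mathbb Z_k^B$, the controller tries to pass every switch. At the $s$-th node of any run, it gives weight $w_{a+z_s}$ to move $a$, where $a=0$ is the step to the next node. A run, once entered, produces label $(s,a)$ with probability
$$V_0(s,a\mid z)=p_{z_1}\cdots p_{z_{s-1}}\,p_{a+z_s}.$$
It produces no label with probability at most $\sigma=(K/(K+1))^B$. We take $B$ large enough that $\sigma\le1/4$.

Let $V(\cdot\mid z)$ be $V_0(\cdot\mid z)$ normalised to a distribution on $\mathcal Y$. Conditional on the walk using an exit of the port, its label has law $V(\cdot\mid z)$, whatever the order $g$.

**Lemma A.3.** *One can choose $B$ and $R>0$ so that the following hold, uniformly in $g$.*

*(a) Sending a letter produces no label with probability at most $2^{-g}$. The time spent in the port has bounded second moment.*

*(b) For all large $N$, the channel $V$ has a code of length $N$ with at least $e^{RN}$ codewords and exponentially small maximal error. Sending the letters of any codeword through $N$ ports takes expected total time at most $(1+\varepsilon/2)RN/C$.*

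*Proof.* A unit, once entered, produces no label with probability at most $1/4+\sigma\le1/2$. So $U_r$ is entered with probability at most $\sigma2^{1-r}$, and the port fails with probability at most $\sigma2^{-g}$.

Let $H'$ be the time spent after the first run. By (6) and Minkowski's inequality,
$$\|H'\|_2\le\sum_{r\ge1}(\sigma2^{1-r})^{1/2}\cdot3|U_r|=O(B\sqrt\sigma),\tag{7}$$
with a constant independent of $B$, $g$ and $z$. Together with (6) for the first run, this proves (a).

For (b), let $X$ be a uniform letter, and let $Y_0\in\mathcal Y\cup\{\text{none}\}$ be the outcome of the first run. Averaged over $X$, the moves in this run are independent and uniform on $\mathbb Z_k$. The expected number of nodes visited is therefore $\nu=\sum_{s=1}^Bk^{1-s}\in[1,2]$.

The information density of $(X,Y_0)$ is the sum of $\ln(kp_{a_s+X_s})$ over the visited nodes, where $a_s$ is the move made at node $s$. Conditional on a visit, this term has mean $D(w)$, and the visit has mean duration $(W+1)/W$. Writing $f(z)$ for the expected time spent in the first run, we obtain
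$$I(X;Y_0)=\nu D(w),\qquad\mathbb Ef(X)=\nu\frac{W+1}W=\frac{\nu D(w)}C.$$

Generate an output $Y$ of $V$ by taking $Y=Y_0$ when there is a label, and drawing afresh from $V(\cdot\mid X)$ otherwise. Then $Y_0$ is determined by $Y$ and the indicator of "none". With $h_2$ the binary entropy,
$$I(X;Y)\ge\nu D(w)-h_2(\sigma).$$
As $B\to\infty$, both $h_2(\sigma)$ and the bound (7) tend to zero. Fix a large $B$, and apply Lemma 6.1 with $R$ close to $I(X;Y)$ and $f^*$ close to $\mathbb Ef(X)$. This gives (b). ∎

### A.4. Sources and Receivers Inside Gadgets

**Lemma A.4.** *Suppose the nodes $u,u-1,\dots,v+1$ lie in one lane, one switch $Z_r$, or one port. Then $F_t(v,u)\ge c_1$ for some $t\le2(u-v)+O(1)$. The constants, including $c_1>0$, do not depend on the size of the gadget.*

*Proof.* Call these nodes the *stretch*. Any stretch of $m$ nodes can be crossed in exactly $m$ steps with probability at least $d^{-m}$. This handles stretches of bounded length. A stretch in a lane is a leg with an empty hop, so Lemma A.1 applies to it.

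Now consider a switch, and write $Z_1=S_{h_0}$. Among the copies of $S_h$ with $h\ge h_0$ in its recursive construction, take the maximal ones contained in the stretch. There are at most eight of each height. Indeed, the parent of such a copy meets the stretch without being contained in it, and at most two copies of each height can do that.

At most two copies of $S_{h_0}$ are only partly covered. They contribute a prefix and a suffix of bounded length. Every other node outside the maximal copies lies on a lane. The middle of the stretch is therefore a sequence of legs of nominal duration zero, all of whose hops succeed with probability at least
$$\prod_{h\ge h_0}(1-\eta_h)^8>0.$$
Apply Lemma A.1 to the middle, and attach the prefix and suffix using (2).

Finally, consider a port. A complete unit $U_r$ is crossed by one leg: exit its switch, then follow its final lane. This hop has nominal duration zero and fails with probability at most $4^{-r}$, because $4|Z_r|\le\theta\Lambda|Z_r|$. Since $\prod_r(1-4^{-r})>0$, one application of Lemma A.1 crosses all complete units in the stretch. What remains is a bounded number of pieces of runs, switches and lanes. These have been handled above, and (2) combines them. ∎

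### A.5. Assembling the Graph

Use the rate and codes of Lemma A.3, with the notation of Section 6.1. Put $g_\ell=\lceil4\log_2\ell\rceil$.

For each $\ell\ge\ell_0$ and each multiple $x$ of $P_\ell$, we build a **station** $(\ell,x)$. It has one *cell*, a string of consecutive nodes, for each vertex of the complete $|\mathcal Y|$-ary tree of depth $N_\ell$.

- The root cell, called the *head*, consists of a lane of $\lceil\ell^{7/4}\rceil$ nodes, a switch $Z_{g_\ell}$, and a port of order $g_\ell$.
- Every other internal cell is a port of order $g_\ell$.
- Every leaf cell is a switch $Z_{g_\ell}$.

We also build stations at level $\ell_0-1$. Each of these consists only of the lane of its head.

All remaining exits lead to the first node of a cell, as follows.

- The exits of a port with label $y$ lead to child $y$ in the tree.
- The exits of the head's switch lead *up*, to the head of $(\ell+1,\lfloor x\rfloor_{\ell+1})$.
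- The exits of a leaf lead *down*, to the head of $(\ell-1,x-mP_\ell)$. Here $m$ is decoded from the labels on the path to that leaf.

We place the cells in *slots* indexed by $\mathbb Z$. A station of level $\ell$ has $Q_\ell=e^{O(\ell^2)}$ cells. In breadth-first order, they occupy the slots
$$x-2^\ell(2q+1),\qquad0\le q<Q_\ell.$$
For large $\ell_0$, these slots lie in $(x-P_\ell/2,x)$, so stations of the same level are disjoint. The slots are divisible by $2^\ell$ but not by $2^{\ell+1}$, so stations of different levels are disjoint too. Each unused slot receives a lane of one node.

Concatenate the cells in the order of their slots. Every exit listed above leads at least two slots lower, so the graph is feedforward and has no repeated edges. Its in-degree is at most $\max\{3,k+1\}\le d$.

Number the nodes so that node $0$ is the lowest node of slot $1$. We analyse this graph on $\mathbb Z$, since restricting to $\mathbb N$ cannot decrease fidelity. Nodes $0,\dots,n-1$ lie in slots $1,\dots,n$. A cell of level $\ell$ in one of these slots has $P_\ell/2<n$, and hence has size
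$$O(\ell^{7/4})=O\big((\ln n)^{7/12}\big).\tag{8}$$

### A.6. Steering from Any Receiver to Any Source

Let $0\le i\le j<n$, with $i$ in slot $a$ and $j$ in slot $b$.

**Short trips.** Each cell consists of at most three gadgets. By Lemma A.4, (2) and (8), any trip across at most $3P_{\ell_0}+1$ slots can be made with constant fidelity in $O((\ln n)^{7/12})$ steps. This settles the case $b-a<3P_{\ell_0}$.

Otherwise, take the itinerary $x_L,\dots,x_{\ell_0-1}$ from $b$ to $a$. A short trip leads from $j$ to the head of $(\ell_0,\lfloor b\rfloor_{\ell_0})$. The main trip then visits the heads of
$$(\ell_0,\lfloor b\rfloor_{\ell_0}),\ \dots,\ (L,\lfloor b\rfloor_L)=(L,x_L),\ (L-1,x_{L-1}),\ \dots,\ (\ell_0-1,x_{\ell_0-1}).$$
The last of these heads occupies a slot strictly between $a$ and $a+2P_{\ell_0}$, so a second short trip finishes at $i$.

We treat the main trip as a sequence of legs, whose lanes are the initial lanes of the heads. The first hop is empty.

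**Upward hops.** At level $\ell$, the controller exits the head's switch, with nominal duration zero. For large $\ell_0$ we have $4|Z_{g_\ell}|\le\theta\ell^{7/4}$. By Lemma A.2, the hop fails with probability at most $4^{-g_\ell}$.

**Downward hops.** At level $\ell$, the controller passes the head's switch, sends the codeword of the message $m_\ell$ from (4) through $N_\ell$ ports, and exits the leaf switch.

All ports of the station are identical, so we can generate this hop from $N_\ell+2$ independent trials, one for each gadget. The walk follows these trials until one of them fails. Let $H$ be their total duration, and take $\mu_\ell=\mathbb EH$ as the nominal duration. By Lemma A.3 and (6),
$$\mu_\ell\le(1+\varepsilon/2)\frac{RN_\ell}C+O\big((\ln\ell)^\kappa\big),\qquad\operatorname{Var}H=O(\ell^2).$$

The hop can fail through a switch error, a port producing no label, a decoding error, or a deviation $|H-\mu_\ell|>\theta(\ell-1)^{7/4}$. Using Chebyshev's inequality for the last event, the failure probability is at most
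$$2\cdot4^{-g_\ell}+N_\ell2^{-g_\ell}+e^{-\gamma N_\ell}+O\big(\ell^2/\ell^{7/2}\big)=O(\ell^{-3/2}).$$

**The whole trip.** For large $\ell_0$, the failure probabilities of all upward and downward hops sum to at most $1/2$, whatever $L$ is. By Lemma A.1, the main trip has fidelity at least $c_0/2$ at some time $t$ with
$$t\le(1+\varepsilon/2)\frac1C\sum_{\ell=\ell_0}^LRN_\ell+O(L^{11/4})\le(1+\varepsilon/2)\frac{\ln n}C+O\big((\ln n)^{11/12}\big),$$
where we used (5).

Attaching the two short trips by (2) costs a constant factor in fidelity and $o(\ln n)$ further steps. For all large $n$, we conclude that $F_t(i,j)\ge c$ for some $t\le(1+\varepsilon)(\ln n)/C$, with $c>0$ independent of $i$, $j$ and $n$. ∎
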